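# SHARP THRESHOLDS FOR SYSTEMS OF VARIATIONAL INEQUALITIES ON CUBES BEYOND THE CONTRACTION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two coupled variational inequalities on unit cubes whose solution maps are Lipschitz in the supremum norm, with constants $p,q$ such that $pq>1$. An explicit number $\Lambda$, depending only on $p,q$ and two tolerances, governs their approximate solvability. Every such system, in finite or infinite dimension, has an approximate solution if and only if $\Lambda\le2$. In dimension $n$, with the other parameters fixed, the optimal number of evaluations is $O(1)$ for $\Lambda<1$, $\Theta(n)$ for $1<\Lambda<2$, and $2^{\Theta(n)}$ for $\Lambda>2$. In the last case the problem is PPAD-hard for rational parameters. As a consequence, the minimal displacement characteristic of the real space $\ell_\infty$ is exactly $(k-1)/(k+1)$.

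*2020 Mathematics Subject Classification:* 49J40, 47H09, 47H10, 68Q17.

*Key words and phrases:* system of variational inequalities, approximate solution, minimal displacement, iterative algorithm, query complexity.

## 1. Introduction

An equilibrium of two interacting agents can often be described by the following problem, considered by Kassay and Kolumbán [13]: find $(a,b)\in A\times B$ such that

$$
\begin{cases}\langle F(a,b),x-a\rangle\ge0,&x\in A,\\ \langle G(a,b),y-b\rangle\ge0,&y\in B.\end{cases}\tag{1.1}
$$

Cho, Fang, Huang and Hwang [7] proved existence, uniqueness and convergence of a Mann iteration for a more general system in Hilbert spaces. Their argument uses Lipschitz constants $\theta_1,\theta_2$ for the maps $a\mapsto a-\rho F(a,b)$ and $b\mapsto b-\sigma G(a,b)$, and Lipschitz constants $\tau,\xi$ for $F(a,\cdot)$ and $G(\cdot,b)$. It requires

$$
\theta_1+\sigma\xi<1,\qquad \theta_2+\rho\tau<1.\tag{1.2}
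$$

As soon as $\theta_1,\theta_2<1$, the first inequality of (1.1) has a unique solution $a=T(b)$ and the second has a unique solution $b=S(a)$. These maps have Lipschitz constants $p=\rho\tau/(1-\theta_1)$ and $q=\sigma\xi/(1-\theta_2)$. Condition (1.2) forces $pq<1$, so it allows only weak coupling. We ask how accurately the system can be solved when $pq>1$, and at what cost.

For a single map, the existence question is Goebel's minimal displacement problem [10, 11]. For a Banach space $X$, let $\psi_X(k)$ be the supremum of $\inf_x\|x-f(x)\|$ over all $k$-Lipschitz self-maps $f$ of the unit ball. Damping $f$ to a contraction gives $\psi_X(k)\le1-1/k$, with equality in $c_0$. In infinite dimension, $\psi_X(k)>0$ for $k>1$ by Lin and Sternfeld [14]. Nonexpansive self-maps of the ball of $\ell_\infty$ have fixed points, by Sine [17] and Soardi [18]. Bolibok [4] bounded $\psi_{\ell_\infty}(k)$ below by $(3-2\sqrt2)(k-1)$ for $k\le2+\sqrt2$, and by $1-2/k$ for larger $k$. We know of no earlier exact formula for $\psi_X$ in an infinite-dimensional space where it differs from $1-1/k$.

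On the computational side, recent algorithms treat contractions and nonexpansive maps in the supremum and sum norms [5, 6, 19]. For a large Lipschitz constant and a small tolerance, finding approximate fixed points needs exponentially many evaluations [3, 12] and is PPAD-hard [16]. Mildly expansive maps are studied in [1, 9]. These results do not locate the exact boundary of tractability on the cube.

We answer both questions when $A$ and $B$ are unit cubes and all distances are measured in the supremum norm. Fix $p,q>0$ with $pq>1$ and $\varepsilon=(\varepsilon_1,\varepsilon_2)\in(0,1)^2$. Call $(a,b)\in A\times B$ an *$\varepsilon$-solution* if

$$
\|a-T(b)\|\le\varepsilon_1,\qquad\|b-S(a)\|\le\varepsilon_2.\tag{1.3}
$$

Put

$$
\alpha=\frac{\varepsilon_1+p\varepsilon_2}{pq-1},\qquad\beta=\frac{q\varepsilon_1+\varepsilon_2}{pq-1},
$$

$$
\alpha^*=\min\{1,p(1-\varepsilon_2)\}-\varepsilon_1,\qquad\beta^*=\min\{1,q(1-\varepsilon_1)\}-\varepsilon_2,
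$$

$$
\Lambda=\max\{\alpha^*/\alpha,\ \beta^*/\beta\}.\tag{1.4}
$$

The table summarizes our results. Its second column gives the corresponding range of the tolerance $\epsilon$ for one $k$-Lipschitz self-map of the cube.

| System | Single map | Existence guaranteed in infinite dimension | Evaluations in dimension $n$ |
|---|---|---|---|
| $\Lambda<1$ | $\epsilon>1-\frac1k$ | yes | $O(1)$ |
| $1<\Lambda<2$ | $\frac{k-1}{k+1}<\epsilon<1-\frac1k$ | yes | $\Theta(n)$ |
| $\Lambda>2$ | $\epsilon<\frac{k-1}{k+1}$ | no | $2^{\Theta(n)}$ |

Existence also holds at $\Lambda=1$ and $\Lambda=2$. The first row is what damping and the contraction principle give. In the second row, no method with a dimension-free number of evaluations can succeed. Our algorithm grows a box from a single point and uses the tolerance to keep its diameter small. The third row shows that this method cannot be improved upon.

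Section 2 contains definitions and lemmas. Section 3 proves the existence and nonexistence theorems. Section 4 gives the algorithm and the complexity bounds.

## 2. Preliminaries

All spaces are real, and $\|\cdot\|$ is the supremum norm. We write $t_+=\max\{t,0\}$ and $\pi(t)=\max\{-1,\min\{1,t\}\}$, and apply $\pi$ to vectors coordinatewise.

Let $A=[-1,1]^I$ and $B=[-1,1]^J$. For infinite index sets, (1.1) is read coordinatewise. Thus its first line means $F_i(a,b)(t-a_i)\ge0$ for all $i\in I$ and $t\in[-1,1]$. In finite dimension this is the usual meaning.

**Definition 2.1.** A *$(p,q)$-system* is a pair consisting of a $p$-Lipschitz map $T:B\to A$ and a $q$-Lipschitz map $S:A\to B$. It has *dimension $n$* if $|I|=|J|=n$.

**Definition 2.2.** $Q(n)$ is the least worst-case number of evaluations of $T$ and $S$ used by a randomized algorithm that, for every $(p,q)$-system of dimension $n$, returns an $\varepsilon$-solution with probability at least $2/3$. Constants in asymptotic statements may depend on $p,q,\varepsilon$.

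**Definition 2.3.** A *box* is a bounded product $D=\prod_iD_i$ of nonempty compact intervals. Its *center* is the vector of their midpoints, and its *radius* $r(D)$ is half its diameter. The smallest box containing a nonempty bounded set $Y$ is denoted by $\operatorname{hull}Y$. It has the same diameter as $Y$.

**Lemma 2.1.** *Let $F:A\times B\to\ell_\infty(I)$ and $\rho>0$. Suppose that $a\mapsto a-\rho F(a,b)$ is $\theta_1$-Lipschitz with $\theta_1<1$, and that $F(a,\cdot)$ is $\tau$-Lipschitz. Then the first inequality of (1.1) has a unique solution $T(b)$. Define*

$$
T_0=0,\qquad T_{N+1}(b)=\pi\big(T_N(b)-\rho F(T_N(b),b)\big).
$$

*The maps $T$ and $T_N$ are Lipschitz with constant $\rho\tau/(1-\theta_1)$, and $\|T_N(b)-T(b)\|\le\theta_1^N$. The analogous statements hold for $G$ and $S$. Conversely, every $(p,q)$-system arises from $F=a-T(b)$ and $G=b-S(a)$.*

*Proof.* The inequality is equivalent to $a=\pi(a-\rho F(a,b))$, so Banach's theorem applies. The Lipschitz constants $L_N$ of $T_N$ satisfy $L_0=0$ and $L_{N+1}\le\theta_1L_N+\rho\tau$. The converse follows by taking $\rho=1$. □

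**Lemma 2.2.** *We have $p\beta=\alpha+\varepsilon_1$ and $q\alpha=\beta+\varepsilon_2$. For $t>\alpha$, the number $\min\{1,qt\}-\varepsilon_2$ is positive, and*

$$
\Phi(t):=\min\big\{1,\ p(\min\{1,qt\}-\varepsilon_2)\big\}-\varepsilon_1=\min\{\alpha^*,\ \alpha+pq(t-\alpha)\}.\tag{2.1}
$$

*If $\Lambda<1$, then $1-\varepsilon_1<\alpha$ or $1-\varepsilon_2<\beta$.*

*Proof.* The identities follow by substitution, and $qt-\varepsilon_2>\beta>0$. If $1-\varepsilon_1\ge\alpha$ and $1-\varepsilon_2\ge\beta$, then $p(1-\varepsilon_2)-\varepsilon_1\ge\alpha$. Hence $\alpha^*\ge\alpha$ and $\Lambda\ge1$. □

The next example combines the standard shift in $c_0$ [11] with Lindenstrauss's retraction of $\ell_\infty$ onto $c_0$ [15].

**Lemma 2.3.** *There is a $4$-Lipschitz self-map $\varphi$ of $[-1,1]^{\mathbb N}$ with $\|\varphi(v)-v\|>1/4$ for all $v$.*

*Proof.* Put $\lambda(v)=\limsup_j|v_j|$ and

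$$
\varphi_1(v)=1,\qquad\varphi_{j+1}(v)=\min\{1,\ 2(|v_j|-\lambda(v))_+\}.
$$

This map is $4$-Lipschitz, and $\varphi_j(v)\to0$. Suppose that $\|\varphi(v)-v\|\le1/4$. Then $\lambda(v)\le1/4$. If $\varphi_j(v)=1$, then $v_j\ge3/4$, and so $\varphi_{j+1}(v)=1$. Hence all coordinates of $\varphi(v)$ equal $1$, a contradiction. □

We also use two known hardness results.

**Lemma 2.4.** ([3]; see [12] for deterministic algorithms) *There are absolute constants $L,\delta,c>0$ with the following property. For large $n$, a randomized algorithm that finds $v$ with $\|\varphi(v)-v\|\le\delta$, with probability at least $2/3$ for every $L$-Lipschitz self-map $\varphi$ of $[-1,1]^n$, needs at least $2^{cn}$ evaluations of $\varphi$.*

**Lemma 2.5.** ([8]) *The following problem, Pure-Circuit, is PPAD-hard. A finite set of vertices is given, each the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the vertices so that all gates are satisfied. There are two types of gates.*

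- *NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.*
- *PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.*

## 3. The existence and nonexistence theorems

The positive result does not depend on having only two blocks, so we prove it in a general setting. Let $C=\prod_{i\in K}C_i$ be a box, let $e_i>0$, and let $f:C\to\mathbb R^K$ satisfy

$$
|f_i(x)-f_i(y)|\le(1+e_i)\|x-y\|,\qquad x,y\in C,\ i\in K.\tag{3.1}
$$

Call a box $D\subset C$ *stable* if $\operatorname{dist}(f_i(x),D_i)\le e_i$ for all $x\in D$ and $i\in K$.

**Lemma 3.1.** *Let $D$ be a stable box with center $c$, and let $r(D)\le R\le2$. For $x\in D$, let $g_i(x)$ be the point of $[f_i(x)-e_i,f_i(x)+e_i]$ nearest to $c_i$. If $Y\subset D$ has diameter at most $R$, then*

$$
H(Y):=\operatorname{hull}\big(\{c\}\cup g(Y)\big)
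$$

*is contained in $D$ and has diameter at most $R$.*

*Proof.* The interval $[f_i(x)-e_i,f_i(x)+e_i]$ meets $D_i$, and $c_i\in D_i$. Hence $g(x)\in D$ and $\|g(x)-c\|\le R$.

Let $x,y\in Y$. If $g_i(x)$ and $g_i(y)$ lie in the same closed half of $D_i$, their distance is at most $R$. Otherwise we may assume that $g_i(x)>c_i>g_i(y)$. Then $g_i(x)=f_i(x)-e_i$ and $g_i(y)=f_i(y)+e_i$, and so

$$
g_i(x)-g_i(y)\le(1+e_i)R-2e_i\le R.\qquad\square
$$

The following proof halves invariant boxes, in the manner of the arguments of Sine [17] and Soardi [18] for nonexpansive maps.

**Theorem 3.1.** *Suppose that (3.1) holds, that $C$ is stable, and that $r(C)\le2$. Then there is $x\in C$ with $|f_i(x)-x_i|\le e_i$ for all $i\in K$.*

*Proof.* We show that every stable box $D$ of radius $R\le2$ contains a stable box of radius at most $R/2$. Let $c,g,H$ be as in Lemma 3.1. Consider the family of boxes $E$ such that

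$$
c\in E\subset D,\qquad\operatorname{diam}E\le R,\qquad E\subset H(E).
$$

It contains $\{c\}$. Since $H$ preserves inclusion, the hull of the union of a chain in the family also belongs to the family. By Zorn's lemma there is a maximal member $E$.

By Lemma 3.1 and the inclusion $H(E)\subset H(H(E))$, the box $H(E)$ is also a member. Hence $H(E)=E$. Thus $g(E)\subset E$, so $E$ is stable, and $r(E)\le R/2$.

Starting from $C$, we obtain nested stable boxes $D^t$ whose radii tend to zero. They have a common point $x$. Since $\operatorname{dist}(f_i(x),D^t_i)\le e_i$ for every $t$, the conclusion follows. □

**Lemma 3.2.** *For a $(p,q)$-system, put*

$$
x=(a/\alpha,\ b/\beta),\qquad f(x)=(T(b)/\alpha,\ S(a)/\beta),
$$

*and let $e_i=\varepsilon_1/\alpha$ on $I$ and $e_i=\varepsilon_2/\beta$ on $J$. Then (3.1) holds, and $T(0),S(0)$ determine a stable box of radius at most $\Lambda_+$.*

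*Proof.* Inequality (3.1) follows from Lemma 2.2. For $i\in I$, write

$$
[l_i,h_i]=[-1,1]\cap\big[T_i(0)-p(1-\varepsilon_2),\ T_i(0)+p(1-\varepsilon_2)\big].
$$

The half-length of this interval is at most $\alpha^*+\varepsilon_1$. If $h_i-l_i\ge2\varepsilon_1$, put $A_i'=[l_i+\varepsilon_1,h_i-\varepsilon_1]$. Otherwise let $A_i'$ consist of one point of the nonempty set $[h_i-\varepsilon_1,l_i+\varepsilon_1]\cap[-1+\varepsilon_1,1-\varepsilon_1]$.

In both cases $A_i'\subset[-1+\varepsilon_1,1-\varepsilon_1]$, its half-length is at most $(\alpha^*)_+$, and every point of $[l_i,h_i]$ is within $\varepsilon_1$ of it. Define $B_j'$ symmetrically.

For $b\in B'=\prod B_j'$ we have $\|b\|\le1-\varepsilon_2$, and so $T_i(b)\in[l_i,h_i]$. The same argument applies to $S$ on $A'=\prod A_i'$. Hence $(A'/\alpha)\times(B'/\beta)$ is stable. □

For the converse, we show that when $\Lambda>2$ a system can simulate a map with an arbitrarily large Lipschitz constant, to an arbitrarily small tolerance. Exchanging the two blocks if necessary, assume that

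$$
\alpha^*/2>\alpha.\tag{3.2}
$$

Call a coordinate of $a$ *high* if it is at least $\alpha^*$, *low* if it is at most $-\alpha^*$, and *pure* if it is high or low. We use two devices. The second realizes the PURIFY gate of [8], from which we also take the idea of arranging such gates in trees.

**Amplifiers.** By (2.1) and (3.2), there is an integer $\ell\ge1$ with $\Phi^\ell(\alpha^*/2)=\alpha^*$. Let $\gamma(a)$ be a real $1$-Lipschitz function. Introduce coordinates $b^1,\dots,b^\ell$ of $b$ and $a^1,\dots,a^\ell$ of $a$. Assign to them the following components of $S$ and $T$:

$$
b^1:\ \pi(q\gamma(a)),\qquad b^{s+1}:\ \pi(qa^s),\qquad a^s:\ \pi(pb^s).
$$

These components have the required Lipschitz constants. We call $a^\ell$ the *amplifier of $\gamma$*.

At an $\varepsilon$-solution, $\gamma(a)\ge\alpha^*/2$ implies $a^s\ge\Phi^s(\alpha^*/2)$, by induction on $s$. By symmetry, therefore,

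$$
\gamma(a)\ge\alpha^*/2\ \Rightarrow\ a^\ell\text{ is high},\qquad\gamma(a)\le-\alpha^*/2\ \Rightarrow\ a^\ell\text{ is low}.\tag{3.3}
$$

**Splitters.** The two *children* of a coordinate $w$ of $a$ are the amplifiers of $w+\alpha^*/2$ and $w-\alpha^*/2$. By (3.3), at an $\varepsilon$-solution the first child is high when $w\ge0$, and the second is low when $w\le0$. So at least one child is pure. If $w$ is high, both children are high. If $w$ is low, both are low.

**Lemma 3.3.** *Let $\Lambda>2$ and $L,\delta>0$. There is an integer $M$ with the following property. For every set $K$ and every $L$-Lipschitz self-map $\varphi$ of $[-1,1]^K$, there is a $(p,q)$-system with $I=J=K\times\{1,\dots,M\}$ such that:*

(i) *every $\varepsilon$-solution determines, by a rule independent of $\varphi$, a point $v$ with $\|\varphi(v)-v\|\le\delta$;*

(ii) *an evaluation of $T$ or $S$ uses at most one evaluation of $\varphi$.*

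*Proof.* Assume (3.2). Choose a power of two $m\ge\max\{2,4(L+1)/\delta\}$. For each $j\in K$, take a root coordinate $w_j$ and a complete binary tree of splitters below it, with leaves $y_{j1},\dots,y_{jm}$.

At an $\varepsilon$-solution, each level of a tree contains at most one coordinate that is not pure. If the root is high, all leaves are high. If the root is low, all leaves are low.

For arbitrary $a\in A$, let $\omega_j(a)$ be the second smallest of $|y_{j1}|,\dots,|y_{jm}|$, and put

$$
\omega(a)=\min\{\alpha^*,\ \inf_j\omega_j(a)\}.
$$

This function is $1$-Lipschitz. When $\omega(a)>0$, define

$$
v_j(a)=\frac1m\sum_{s=1}^m\pi\Big(\frac{y_{js}}{\omega(a)}\Big),\qquad
\gamma_j(a)=\frac{\omega(a)}2\,\pi\Big(\frac{\varphi_j(v(a))-v_j(a)}\delta\Big).
$$

When $\omega(a)=0$, put $\gamma_j(a)=0$.

We claim that $\gamma_j$ is $1$-Lipschitz. Let $t=\|a-a'\|$, mark the quantities belonging to $a'$ by a prime, and assume that $\omega\ge\omega'$. If $t\ge\omega$, then $|\gamma_j-\gamma_j'|\le(\omega+\omega')/2\le t$.

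Suppose that $t<\omega$, so that $\omega'>0$. For each $i\in K$, all but at most two indices $s$ satisfy both $|y_{is}|\ge\omega$ and $|y'_{is}|\ge\omega'$. For these indices $y_{is}$ and $y'_{is}$ have the same sign, so they contribute nothing to $v_i-v_i'$. For the other indices,

$$
\omega'\Big|\pi\Big(\frac{y_{is}}\omega\Big)-\pi\Big(\frac{y'_{is}}{\omega'}\Big)\Big|
\le\omega'\Big|\pi\Big(\frac{y_{is}}\omega\Big)-\pi\Big(\frac{y_{is}}{\omega'}\Big)\Big|+t
\le\omega'\Big(1-\frac{\omega'}\omega\Big)+t\le2t.
$$

Thus $\omega'\|v-v'\|\le4t/m$, and

$$
2|\gamma_j-\gamma_j'|\le(\omega-\omega')+\frac{L+1}\delta\,\omega'\|v-v'\|\le t+\frac{4(L+1)}{\delta m}\,t\le2t.
$$

This proves the claim.

Complete the system by letting $w_j$ be the amplifier of $\gamma_j$. Then $M=(2m-1)\ell$, and (ii) holds.

At an $\varepsilon$-solution we have $\omega=\alpha^*$. Suppose that $\varphi_j(v)-v_j\ge\delta$. Then $\gamma_j=\alpha^*/2$, so $w_j$ and all its leaves are high. This gives $v_j=1$, which contradicts $\varphi_j(v)\le1$. The case $\varphi_j(v)-v_j\le-\delta$ is excluded in the same way. This proves (i). □

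**Theorem 3.2.** *Let $pq>1$ and $\varepsilon\in(0,1)^2$. If $\Lambda\le2$, then every $(p,q)$-system, with arbitrary index sets, has an $\varepsilon$-solution. If $\Lambda>2$, then some $(p,q)$-system with countable index sets has none.*

*Proof.* The first assertion follows from Lemma 3.2 and Theorem 3.1. For the second, apply Lemma 3.3 to the map of Lemma 2.3, with $L=4$ and $\delta=1/4$. □

For a single map we obtain the following result.

**Theorem 3.3.** *Let $k>1$. Every $k$-Lipschitz self-map $f$ of a bounded hyperconvex metric space $(Z,d)$ has a point $x$ with*

$$
d(x,f(x))\le\frac{k-1}{k+1}\cdot\frac{\operatorname{diam}Z}2.
$$

*If $X=\ell_\infty$, or if $X$ is an infinite-dimensional space $L_\infty(\mu)$ with $\mu$ $\sigma$-finite, then*

$$
\psi_X(k)=\frac{k-1}{k+1}.
$$

*Proof.* First let $Z=[-1,1]^K$ and $\epsilon\in(0,1)$. Divide all coordinates by $\epsilon/(k-1)$. Then (3.1) holds with $e_i=k-1$, and the cube $[-1+\epsilon,1-\epsilon]^K$ becomes a stable box of radius

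$$
\frac{(k-1)(1-\epsilon)}\epsilon.\tag{3.4}
$$

For $\epsilon=(k-1)/(k+1)$ this radius is $2$, and Theorem 3.1 applies.

A general $Z$ embeds isometrically in a cube of the same diameter. By hyperconvexity there is a nonexpansive retraction $P$ of that cube onto $Z$ [2]. Apply the first case to $f\circ P$, and use $d(Px,f(Px))\le\|x-f(Px)\|$. The unit balls of the stated spaces are hyperconvex, so the upper bound for $\psi_X$ follows.

Now let $0<\epsilon<(k-1)/(k+1)$, and take $p=q=k$ and $\varepsilon_1=\varepsilon_2=\epsilon$. Then $\Lambda$ equals (3.4) and exceeds $2$. Theorem 3.2 gives a $k$-Lipschitz self-map $f(a,b)=(T(b),S(a))$ of the unit ball of $\ell_\infty$ that moves every point by more than $\epsilon$.

For $L_\infty(\mu)$, choose disjoint sets $\Omega_1,\Omega_2,\dots$ of finite positive measure. The map $\iota x=\sum x_j1_{\Omega_j}$ is an isometric embedding of $\ell_\infty$, and averaging over the $\Omega_j$ gives a left inverse $P$ of norm one. Then $\|u-\iota f(Pu)\|\ge\|Pu-f(Pu)\|>\epsilon$ throughout the unit ball. □

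## 4. Iterative algorithm and complexity theorems

We return to the setting (3.1), now with $K$ finite. Let $C$ be stable with $r(C)\le2$, and let $c$ and $g$ be given by Lemma 3.1 for $D=C$. The algorithm enlarges a trial box only when an evaluation shows that it is too small.

**Algorithm 4.1.** Choose $\delta\in(0,1)$. Put $N=\lceil2\delta^{-1}\ln(1/\delta)\rceil$ and $E=\{c\}$.

1. Let $z$ be the center of $E$, let $P_{E_i}$ be the projection onto $E_i$, and define
$$
h_i(x)=P_{E_i}\Big(z_i+\frac{f_i(x)-z_i}{(1+\delta)(1+e_i)}\Big).
$$
Compute $x=h^N(z)$ and $f(x)$.
2. If $\operatorname{dist}(f_i(x),E_i)\le e_i+\delta$ for all $i$, return $x$.
3. Otherwise replace $E$ by $\operatorname{hull}(E\cup\{g(x)\})$ and go to step 1.

**Theorem 4.1.** *Suppose that (3.1) holds, that $K$ is finite, and that $C$ is stable with $r(C)\le2$. Algorithm 4.1 stops after at most $(1+2|K|/\delta)(N+1)$ evaluations of $f$. Its output satisfies*

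$$
|f_i(x)-x_i|\le e_i+(2+e_i)\delta,\qquad i\in K.
$$

*Proof.* Let $Y$ be the set of points used so far in step 3. We claim that at all times

$$
Y\subset E=H(Y)\subset C,\qquad\operatorname{diam}E\le2.
$$

This holds initially, with $Y$ empty. The next point $x$ lies in $E$, so $Y\cup\{x\}$ has diameter at most $2$. Lemma 3.1 with $R=2$ then proves the claim for the enlarged box.

If the test in step 2 fails at $i$, then $\operatorname{dist}(g_i(x),E_i)>\delta$. So step 3 increases the sum of the side lengths of $E$ by more than $\delta$. That sum never exceeds $2|K|$, which gives the bound on the evaluations.

The map $h:E\to E$ is a contraction with constant $1/(1+\delta)$, and $r(E)\le1$. Hence

$$
\|h(x)-x\|\le(1+\delta)^{-N}\le\delta.\tag{4.1}
$$

Consider the returned point. If the projection in $h_i(x)$ does not move its argument, then

$$
|f_i(x)-h_i(x)|=\big((1+\delta)(1+e_i)-1\big)\,|h_i(x)-z_i|\le e_i+(1+e_i)\delta.
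$$

Otherwise $h_i(x)$ is an endpoint of $E_i$, and $f_i(x)$ lies beyond that endpoint. In this case step 2 gives $|f_i(x)-h_i(x)|\le e_i+\delta$. Adding (4.1) completes the proof. □

**Theorem 4.2.** *Fix $p,q>0$ with $pq>1$ and $\varepsilon\in(0,1)^2$.*

(i) *If $\Lambda<1$, then $Q(n)=O(1)$.*

(ii) *If $1<\Lambda<2$, then $Q(n)=\Theta(n)$.*

(iii) *If $\Lambda>2$, then $Q(n)=2^{\Theta(n)}$. If the parameters are also rational, finding an $\varepsilon$-solution is PPAD-hard. This hardness holds even when each component of $T$ and $S$ is an explicit piecewise linear function of at most two variables, whose partial Lipschitz constants sum to at most $p$ and $q$, respectively.*

*All upper bounds are attained by deterministic algorithms.*

*Proof.* The number $\Lambda$ is continuous in $\varepsilon$. For the upper bounds in (i) and (ii), we may therefore first decrease both tolerances slightly. It then suffices to achieve (1.3) up to a fixed positive additive error.

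(i) We use Goebel's damping argument. By Lemma 2.2 and symmetry, we may assume that $1-\varepsilon_1<\alpha$. Put

$$
\widetilde T=(1-\varepsilon_1)T,\qquad\widetilde S=S(0)+\frac\beta{q\alpha}\big(S-S(0)\big).
$$

These maps take values in $A$ and $B$. The product of their Lipschitz constants is at most

$$
\frac{(1-\varepsilon_1)p\beta}\alpha=1-\varepsilon_1+\varepsilon_1\frac{1-\varepsilon_1}\alpha<1.
$$

So alternating iteration converges, at a rate independent of $n$, to a pair with $a=\widetilde T(b)$ and $b=\widetilde S(a)$. This pair satisfies $\|a-T(b)\|\le\varepsilon_1$ and $\|a\|<\alpha$. Hence

$$
\|b-S(a)\|=\frac{\varepsilon_2}{q\alpha}\|S(a)-S(0)\|\le\varepsilon_2.
$$

(ii) Lemma 3.2 and Theorem 4.1, with a sufficiently small fixed $\delta$, give $Q(n)=O(n)$.

For the lower bound, we may assume that $\alpha^*>\alpha$. Choose $s\in\{-1,1\}^n$ uniformly at random and define

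$$
S_i(a)=\pi(qa_i),\qquad T_1(b)=s_1,\qquad T_i(b)=s_i\,\pi\Big(p\min_{j<i}(s_jb_j)_+\Big)\quad(i>1).
$$

This is a $(p,q)$-system. At an $\varepsilon$-solution, $s_1a_1\ge1-\varepsilon_1\ge\alpha^*$. Suppose that $s_ja_j\ge\alpha^*$ for all $j<i$. Then $s_jb_j\ge\min\{1,q\alpha^*\}-\varepsilon_2>0$ for these $j$, and so $s_ia_i\ge\Phi(\alpha^*)=\alpha^*$. By induction, every $\varepsilon$-solution satisfies $s_ib_i>0$ for all $i$.

Evaluations of $S$ give no information about $s$. When $T(b)$ is requested, reveal $s_1,\dots,s_t$, where $t$ is the first index with $s_tb_t\le0$, or $t=n$ if there is none. These signs determine $T(b)$.

The unrevealed signs remain independent and uniform. Each newly revealed sign therefore ends the disclosure with probability at least $1/2$, so a request reveals at most two new signs in expectation. Treat the output as one more request. On success all $n$ signs have been revealed. Thus $2n/3\le2(Q(n)+1)$, that is, $Q(n)\ge n/3-1$.

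(iii) An exact solution exists by Brouwer's theorem. Searching a grid of sufficiently small fixed mesh therefore gives $Q(n)\le2^{O(n)}$.

For the lower bound, apply Lemma 3.3 with the constants of Lemma 2.4 and $|K|=\lfloor n/M\rfloor$. Give any unused coordinates the zero component. Then $Q(n)\ge2^{c\lfloor n/M\rfloor}$ for large $n$.

Finally, assume (3.2) and take an instance of Pure-Circuit. Represent each vertex by a coordinate of $a$. Realize each PURIFY gate by a splitter. Realize the output of a NOR gate with inputs $u,w$ by the amplifier of $-\frac12\max\{u,w\}$. The resulting system has linear size and the stated form.

Given an $\varepsilon$-solution, assign $1$ to the high vertices, $0$ to the low vertices, and $\bot$ to the others. By (3.3), all gates are satisfied. Lemma 2.5 completes the proof. □

**Theorem 4.3.** *Fix $k>1$ and $\epsilon\in(0,1)$. Consider the problem of finding $x$ with $\|f(x)-x\|\le\epsilon$ for a self-map $f$ of $[-1,1]^n$ that is $k$-Lipschitz in the supremum norm. Its deterministic and randomized query complexities are*

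$$
\begin{cases}
O(1),&\epsilon>1-\dfrac1k,\\[2mm]
\Theta(n),&\dfrac{k-1}{k+1}<\epsilon<1-\dfrac1k,\\[2mm]
2^{\Theta(n)},&\epsilon<\dfrac{k-1}{k+1}.
\end{cases}
$$

*In the last case the problem is PPAD-hard for rational $k$ and $\epsilon$.*

*Proof.* In the first case, iterate $\lambda f$ with $1-\epsilon<\lambda<1/k$. In the second, apply Theorem 4.1 to the box of radius (3.4), with a slightly smaller tolerance. In the third, search a grid. The lower bounds and the hardness follow from Theorem 4.2 with $p=q=k$, $\varepsilon_1=\varepsilon_2=\epsilon$ and $f(a,b)=(T(b),S(a))$. □

**Remark 4.1.** The upper bounds of Theorem 4.2 also hold for evaluations of $F$ and $G$ satisfying the hypotheses of Lemma 2.1, with constants that depend on $\theta_1,\theta_2$ as well. One applies the theorem to the approximations $T_N,S_N$ of that lemma, with slightly smaller tolerances and a fixed $N$. The lower bounds already hold for $F=a-T(b)$ and $G=b-S(a)$.

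**Remark 4.2.** The proof of Theorem 4.2(i) works for the unit balls of any two Banach spaces. The lower bounds persist if each interval $[-1,1]$ is replaced by the unit ball of a nonzero Hilbert space, with the supremum taken over the coordinates. To see this, project each ball onto a diameter. Lemma 3.1, however, uses scalar coordinates. We do not determine the threshold corresponding to $\Lambda=2$ for vector coordinates, or for the Hilbert norms used in [7].

**Remark 4.3.** At $\Lambda=1$ the proof above gives $Q(n)=O(n)$. At $\Lambda=2$, Theorem 4.1 achieves (1.3) up to an additive error $\eta\in(0,1/2)$ in $O(n\eta^{-2}\log(1/\eta))$ evaluations. We do not determine the exact order of $Q(n)$ at these two values.
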